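# Robust scheduling with precedence constraints: one deviation destroys approximability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the sum of completion times of precedence-constrained jobs on $m$ identical machines under the budgeted uncertainty of Bertsimas and Sim. The sequence of each machine is fixed first, and then at most $\Gamma$ jobs deviate from their nominal processing times. The nominal problem has a constant-factor approximation. We prove that, for every $\epsilon>0$, the robust problem with $m$ in the input is NP-hard to approximate within $m^{1-\epsilon}$. This holds for $\Gamma=1$ and identical jobs, and even if the algorithm may use $m^{1/\epsilon}$ machines. The exponent is optimal, since we give a $2m$-approximation that uses a single machine. For every sufficiently large fixed $m$, we prove NP-hardness within $m^{1/100}$.

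**Keywords** hardness of approximation, robust optimization, scheduling, precedence constraints

## 1 Introduction

A schedule usually has to be chosen before the processing times are known. Robust scheduling describes the possible processing times by a set $U$, and looks for a schedule $\sigma$ that minimizes $F(\sigma)=\max_{p\in U}f(\sigma,p)$, where $f$ is a classical objective function. For $n$ jobs with nominal times $\bar p\ge0$ and deviations $\hat p\ge0$, the standard choice is the budgeted set

$$U^\Gamma=\Big\{p:\ p_j=\bar p_j+\xi_j\hat p_j,\ \ \xi\in\{0,1\}^n,\ \ \sum_j\xi_j\le\Gamma\Big\}.$$

Much of its appeal comes from the following result.

**Theorem 1 (Bertsimas and Sim [4])** *Let $\mathcal X\subseteq\{0,1\}^n$. If $\min_{x\in\mathcal X}p^Tx$ has a polynomial $\alpha$-approximation for all $p\ge 0$, then so has $\min_{x\in\mathcal X}\max_{p\in U^\Gamma}p^Tx$.*

Most scheduling objectives do not have this form. Bougeret, Pessoa and Poss [6] investigated how much of Theorem 1 remains true for them. They showed that exact solvability can be lost: the weighted sum of completion times on one machine becomes NP-hard. Approximability has fared much better. Bougeret, Jansen, Poss and Rohwedder [5] turn any $c$-approximation for the makespan on unrelated machines into a robust $(c+1)$-approximation, and give an approximation scheme for identical machines. Further positive results concern one machine [7] and two-machine flow shops [12]. We know of no earlier example of a classical scheduling problem that loses constant-factor approximability under $U^\Gamma$.

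This paper gives such an example. In $P|prec|\sum w_jC_j$, a schedule assigns the jobs to $m$ identical machines and orders the jobs of each machine. These orders and the precedence constraints must together form an acyclic digraph. Once $p$ is revealed, every job starts as early as this digraph allows, and $f(\sigma,p)=\sum_jw_jC_j(\sigma,p)$. As in [5,6], jobs cannot be reassigned or reordered at that stage. The nominal problem has a $3.39$-approximation [15]. We denote its robust counterpart by $P|prec|U^\Gamma_p|\sum w_jC_j$. Jobs are called *identical* if $w_j=\bar p_j=1$ and $\hat p_j=n^2$ for all $j$. Our main result is the following.

**Theorem 2** *Fix $\epsilon\in(0,1)$ and $\Gamma\ge1$. Given an instance of $P|prec|U_p^\Gamma|\sum C_j$ and a number $K$, it is NP-hard to distinguish between the following cases.*

- *Some schedule on $m$ machines has $F(\sigma)\le K$.*
- *Every schedule on at most $m^{1/\epsilon}$ machines has $F(\sigma)>m^{1-\epsilon}K$.*

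*This holds even if the jobs are identical and no precedence chain has more than three jobs.*

Section 2 gives a $2m$-approximation that places all jobs on one machine. Hence, unless P = NP, no polynomial algorithm has a better exponent than one that leaves $m-1$ machines idle. Section 3 gives an elementary reduction for a fixed number of machines, with the smaller exponent $1/100$. We do not determine the right exponent in that case. Section 4 proves Theorem 2, and deduces hardness within $n^\delta$ for an absolute constant $\delta>0$.

Both reductions work with the number of jobs that a single late job can delay. Enright, Meeks and Skerman [10] studied a related reachability objective for orderings of the edges of a graph.

**Example** Take $m=2$, $\Gamma=1$ and four jobs with $w_j=\bar p_j=1$ and $\hat p_j=10$, where $1\prec3$ and $2\prec4$. The sequences $(1,3),(2,4)$ and the sequences $(1,4),(2,3)$ both have nominal cost $6$. A deviation delays at most two jobs in the first schedule, whose robust cost is $26$. In the second, a deviation of job $1$ delays jobs $1$, $3$ and $4$, and the robust cost is $36$.

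**Notation** An optimal schedule is denoted by $\sigma^*$ and its value by opt. The *density* of a subset of a finite set is its relative size, and $x_S$ is the restriction of a vector $x$ to the coordinates in $S$. Job $j$ *reaches* job $k$ in $\sigma$ if the digraph of $\sigma$ has a path, possibly empty, from $j$ to $k$. We write $R(\sigma)$ for the largest number of jobs reached by one job.

**Observation 1** *If the jobs are identical and $\Gamma\ge 1$, then $n^2R(\sigma)\le F(\sigma)\le(\Gamma+1)n^2R(\sigma)$.*

Indeed, if $j$ deviates, every job that it reaches completes after time $n^2$. Conversely, $C_k$ is at most $n$ plus $n^2$ times the number of deviating jobs that reach $k$.

## 2 General case: a 2m-approximation

We use the linear ordering relaxation. It was applied to robust single-machine scheduling by Mastrolilli, Mutsanas and Svensson [16], and its rounding is standard. The additional step is to compare it with schedules on $m$ machines.

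**Theorem 3** *$P|prec|U_p^\Gamma|\sum w_jC_j$ has a polynomial $2m$-approximation that uses one machine, even when $\Gamma$ is part of the input.*

*Proof* Let $\mathcal P$ be the set of vectors $x\in[0,1]^{n\times n}$ with

$$x_{jj}=1,\qquad x_{jk}+x_{kj}=1\ \ (j\ne k),\qquad x_{jk}+x_{kl}\le1+x_{jl},\qquad x_{jk}=1\ \ (j\prec k).$$

Put $W_j(x)=\sum_kw_kx_{jk}$ and

$$LB=\min_{x\in\mathcal P}\ \max_{p\in\operatorname{conv}U^\Gamma}\ \sum_jp_jW_j(x).$$

Dualizing the inner problem gives a linear program of polynomial size.

We first show that $LB\le m\cdot\mathrm{opt}$. By the minimax theorem, some $p^*\in\operatorname{conv}U^\Gamma$ satisfies $LB=\min_x\sum_jp_j^*W_j(x)$. Order the jobs by $C_j(\sigma^*,p^*)$, breaking ties in a topological order. This order defines a point of $\mathcal P$. The jobs up to job $k$ have total length at most $mC_k(\sigma^*,p^*)$, so $LB\le mf(\sigma^*,p^*)$. Completion times are lengths of longest paths, so $f(\sigma^*,\cdot)$ is convex and $f(\sigma^*,p^*)\le\mathrm{opt}$.

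Now take an optimal $x$. If $j\prec k$, then $x_{jl}\ge x_{kl}$ for all $l$, and hence $W_j\ge W_k$. We can therefore schedule all jobs on one machine by non-increasing $W_j$, with ties in a topological order. Let $S_j$ consist of $j$ and the jobs after it. Then

$$w(S_j)W_j\ \ge\ \sum_{k\in S_j}w_kW_k\ \ge\ \sum_{k,l\in S_j}w_kw_lx_{kl}\ \ge\ w(S_j)^2/2.$$

Thus $w(S_j)\le2W_j$, and the cost in any scenario $p$ is $\sum_jp_jw(S_j)\le2LB$. ∎

## 3 Fixed number of machines: an elementary reduction

**Theorem 4** *Fix $\Gamma\ge1$. For every sufficiently large fixed $m$, it is NP-hard to approximate $Pm|prec|U_p^\Gamma|\sum C_j$ within $m^{1/100}$, even if the jobs are identical.*

The jobs will be described by six coordinates. There will be enough machines to sort the jobs by two coordinates, but not by three. A delay stays confined only if consecutive jobs are sorted by a common coordinate. This leads to the following problem.

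**Definition 1** An instance of PAIRS has a set $\mathcal L$ of six labels, variables $v\in V$ with lists $A_v\subseteq\mathcal L$, and a set $T$ of triples of variables that covers $V$. It asks for sets $S_v\subseteq A_v$ and $S_t\subseteq\mathcal L$, each with at most two elements, such that $S_t\cap S_v\ne\emptyset$ whenever $v\in t\in T$.

**Lemma 1** *PAIRS is NP-hard.*

*Proof* We reduce from NOT-ALL-EQUAL 3SAT [20]. Let $\mathcal L=\mathbb Z_3\cup\{o_0,o_1,o_2\}$. Each label $a$ gives a variable $\langle a\rangle$ with list $\{a\}$. Each literal $\ell$ and each $i\in\mathbb Z_3$ give a variable $(\ell,i)$ with list $\{o_i,i,i+1\}$. The triples are:

1. $\{(\ell,i),\langle o_i\rangle,\langle i+2\rangle\}$, for all $\ell,i$;
2. $\{(\ell,i),(\bar\ell,i+1),\langle i\rangle\}$ and $\{(\ell,i),(\bar\ell,i+1),\langle i+2\rangle\}$, for all $\ell,i$;
3. $\{(\ell_0,0),(\ell_1,1),(\ell_2,2)\}$, for each clause $(\ell_0,\ell_1,\ell_2)$.

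Three nonempty sets can be hit by two labels if and only if two of the sets meet. The first triples therefore say that $o_i\in S_{(\ell,i)}$. Enlarging the sets if necessary, we may write $S_{(\ell,i)}=\{o_i,\,i+b(\ell,i)\}$ with $b(\ell,i)\in\{0,1\}$.

The second triples say that $b(\ell,i)$ and $b(\bar\ell,i+1)$ are neither both $1$ nor both $0$. They imply $b(\ell,i)=b(\ell,i+2)$. So they hold exactly when $b$ is independent of $i$ and is a truth assignment. The third triples say that the three values in each clause are not all equal. ∎

**The instance** Choose a prime $q$ with $43q^{92}\le m\le43(2q)^{92}$. Let $X$ be the set of polynomials of degree less than $46$ over $\mathbb F_q$, and let $\operatorname{gr}(g)\subseteq\mathbb F_q^2$ be the graph of $g\in X$. Put $Y=(\mathbb F_q^2)^{\mathcal L}$.

We create a job $(b,x)$ for every $b\in T\cup V$ and $x\in X^{\mathcal L}$. Let $\Lambda$ be the number of these jobs. For every $y\in Y$ we add a group $J_y$ of $\Lambda$ jobs. Job $(t,x)$ precedes $(v,x)$ whenever $v\in t$. Job $(v,x)$ precedes all of $J_y$ whenever $y_a\in\operatorname{gr}(x_a)$ for all $a\in A_v$.

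**Lemma 2** *If the PAIRS instance has a solution, some schedule has $R(\sigma)\le3\Lambda q^{11}$.*

*Proof* Give each group its own machine. Place $(b,x)$ on a machine indexed by $(S_b,x_{S_b})$, using separate families of machines for $T$ and for $V$. This takes at most $42q^{92}+q^{12}\le m$ machines. If $(b,x)$ reaches a job of $J_y$, then $y_a\in\operatorname{gr}(x_a)$ for some $a\in S_b$. At most $2q^{11}$ groups have this property. ∎

**Observation 2** *A subset of $\mathbb F_q^2$ of density less than $1/46$ contains fewer than $q$ of the graphs.*

Indeed, two graphs share at most $45$ points. If $c(z)$ counts how many of $q$ given graphs contain $z$, then $\sum c(z)=q^2$ and $\sum c(z)^2\le46q^2$. By the Cauchy–Schwarz inequality, these graphs cover at least $q^2/46$ points.

**Lemma 3** *If the PAIRS instance has no solution and $m$ is large, every schedule has $R(\sigma)\ge46^{-6}\Lambda q^{12}$.*

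*Proof* Let $D(j)$ be the set of $y\in Y$ such that job $j$ reaches all of $J_y$. These sets are nested along each machine. They therefore form a family $\mathcal D$ with at most $m(q^{12}+1)=O(q^{104})$ members.

For $I\subseteq\mathcal L$, say that $D$ is *$I$-dense at $y$* if it has density at least $46^{-|I|}$ among the points that agree with $y$ outside $I$. For $a\notin I$, let $B(D,I,a,y)$ be the set of $z\in\mathbb F_q^2$ such that $D$ is $I$-dense at the point obtained from $y$ by replacing $y_a$ with $z$. A polynomial is *exceptional* for $(D,a)$ if its graph lies in some $B(D,I,a,y)$ of density less than $1/46$.

For fixed $(D,a)$ there are at most $32q^{10}$ such sets $B$. By Observation 2, a fraction at most $32q^{-35}$ of $X$ is exceptional. For $x\in X^{\mathcal L}$, let $E(D)$ be the set of labels $a$ such that $x_a$ is exceptional for $(D,a)$. If $x$ is random, the probability that $|E(D)|\ge3$ for some $D\in\mathcal D$ is $O(q^{104-105})<1$. Fix $x$ such that $|E(D)|\le2$ for all $D\in\mathcal D$.

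Say that $D$ *absorbs* $I$ if it is $I$-dense at every $y\in\prod_a\operatorname{gr}(x_a)$. If $D$ absorbs $I$ and $a\notin I\cup E(D)$, then $D$ absorbs $I\cup\{a\}$. Indeed, for every such $y$ the set $B(D,I,a,y)$ contains $\operatorname{gr}(x_a)$, so its density is at least $1/46$.

Put $S_v=A_v\cap E(D(v,x))$ and $S_t=E(D(t,x))$. As there is no solution, $S_t\cap S_v=\emptyset$ for some $v\in t$. By the precedence constraints, $D(v,x)$ absorbs $\mathcal L\setminus A_v$. Adding labels one at a time, we see that it absorbs $\mathcal L\setminus S_v$. So does its superset $D(t,x)$. Since $S_v$ avoids $S_t$, the set $D(t,x)$ then absorbs $\mathcal L$. This means that its density in $Y$ is at least $46^{-6}$. ∎

By Observation 1 and Lemmas 1–3, it is NP-hard to approximate the problem within a factor of order $q=\Theta(m^{1/92})$. This proves Theorem 4.

## 4 Arbitrary number of machines: the optimal exponent

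The previous reduction is wasteful in two ways. It spends $q^{46}$ machines per coordinate to confine a delay by a factor $q$. It also keeps only one of two coordinates from one job to the next. To prove Theorem 2 we must use almost all of each coordinate, and keep almost all coordinates. The price is that a schedule can then retain some information about many more coordinates than intended. We therefore need a source problem that stays hard when the sets $S_b$ are allowed to be large.

**Definition 2** A *shift system* over $\mathbb Z_d$ consists of disjoint sets $T,V$ of variables and of *equations* $(t,v,i)\in T\times V\times\mathbb Z_d$. Every variable occurs in an equation.

- It is *nearly solvable* if some $\ell:T\cup V\to\mathbb Z_d$ satisfies $\ell(v)-\ell(t)-i\in\{-1,0,1\}$ for every equation.
- It is *$L$-unsolvable* if, for every choice of sets $S_b\subseteq\mathbb Z_d$ with $|S_b|\le L$ for $b\in T\cup V$, some equation has $(S_t+i)\cap S_v=\emptyset$.

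**Theorem 5** *For every integer $L\ge3$ and every prime $d>L^2$, it is NP-hard to distinguish nearly solvable from $L$-unsolvable shift systems over $\mathbb Z_d$.*

Section 4.1 derives Theorem 2 from Theorem 5, which is proved in Section 4.2.

### 4.1 From shift systems to schedules

Let $k=\lceil5/\epsilon\rceil$ and $L=4k^3$, and fix a prime $d>L^2$. Consider a shift system over $\mathbb Z_d$ with $N$ equations. Choose a prime $q$ between $q_0=(\Gamma+1)k^22^{2d+6}N$ and $2q_0$. Put

$$X=\mathbb F_q^k,\qquad m=q^{k^2+1},\qquad \lambda=k/q .$$

Note that $\lambda\le q^{-1/2}$ and $\lambda\le2^{-2d-6}$.

We use the following standard random walk on $X$ (see [1]). A step adds $s\cdot(1,a,\dots,a^{k-1})$, where $s,a\in\mathbb F_q$ are uniform. Write $x\sim y$ if one step can lead from $x$ to $y$. This relation is symmetric and reflexive, and each point has at most $q^2$ neighbours. The eigenvalue of a nontrivial character is the probability that a certain nonzero polynomial of degree less than $k$ vanishes at $a$. It therefore lies in $[0,\lambda]$.

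On a power $X^S$ we take independent steps in all coordinates, and $x\sim y$ means that $x_a\sim y_a$ for all $a\in S$. The nontrivial eigenvalues still lie in $[0,\lambda]$. Regularity and the expander mixing lemma give the next facts.

**Observation 3** *The neighbourhood of a subset of $X^S$ is at least as large as the subset. If the densities of two subsets have product greater than $\lambda^2$, some point of the first is a neighbour of some point of the second.*

**The instance** There is one *block* for each $t\in T$, and there are two blocks $v,v'$ for each $v\in V$. Block $b$ consists of the jobs $(b,x)$ with $x\in X^{\mathbb Z_d}$. All jobs are identical. The precedence constraints are:

- $(t,x)\prec(v,y)$, if $(t,v,i)$ is an equation and $x_a\sim y_{a+i}$ for all $a\in\mathbb Z_d$;
- $(v,x)\prec(v',y)$, if $x\sim y$.

There are at most $3N$ blocks, each with $q^{kd}$ jobs. The construction is thus polynomial, and chains have at most three jobs.

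**Lemma 4** *If the system is nearly solvable, some schedule on $m$ machines has $R(\sigma)\le3Nq^{kd-(k-4)(k-1)}$.*

*Proof* Give block $b$ the window $W_b=\{\ell(b),\dots,\ell(b)+k-1\}$, where $\ell(v')=\ell(v)$. Place $(b,x)$ on a machine indexed by $(b,x_{W_b})$, in any order. This takes at most $3Nq^{k^2}\le m$ machines.

In its own block, a job $(t,x)$ reaches only jobs that agree with $x$ on $W_t$. For an equation $(t,v,i)$, at least $k-1$ coordinates $a\in W_v$ satisfy $a-i\in W_t$. Consider a job $(v,y)$ or $(v',y)$ reached through this equation. In each of those coordinates, $y_a$ is two steps away from $x_{a-i}$, so it takes at most $q^4$ of the $q^k$ possible values.

Hence $(t,x)$ reaches at most $(2N+1)q^{kd-(k-4)(k-1)}$ jobs. In the same way, a job of block $v$ or $v'$ reaches at most $2q^{kd-(k-4)k}$ jobs. ∎

For the converse, fix any schedule $\sigma$ on at most $m^k$ machines. We show that most jobs behave as if their block had been sorted by at most $L$ coordinates.

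**Definition 3** Let $j=(b,x)$. Let $B(j)$ be the set of $x'$ such that $(b,x')$ equals $j$ or follows $j$ on its machine. A set $S\subseteq\mathbb Z_d$ with complement $\bar S$ is a *kernel* of $j$ if $|S|\le L$ and there is a set $G\subseteq X^{\bar S}$ of density at least $1-2^{-d-3}$ with the following property: every $y$ with $y_S\sim x_S$ and $y_{\bar S}\in G$ has a neighbour in $B(j)$.

**Lemma 5** *In every block, at least half of the jobs have a kernel.*

*Proof* Suppose not. Then the jobs of the block that lie on some one machine and have no kernel form a set $B\subseteq X^{\mathbb Z_d}$ of density at least

$$1/(2m^k)\ \ge\ q^{-2k^3}\ \ge\ \lambda^L .$$

We use the density-restoring argument of Göös et al. [13]. For $\alpha\in X^S$, let $B_\alpha\subseteq X^{\bar S}$ be the fibre of $B$ over $\alpha$. Choose $(S,\alpha)$ to maximize $\lambda^{|S|}\operatorname{density}(B_\alpha)$. Comparison with $S=\emptyset$ gives $|S|\le L$.

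Let $h$ be the indicator function of $B_\alpha$, divided by its density. By maximality, the conditional expectation of $h$ given the coordinates in $S'\subseteq\bar S$ is at most $\lambda^{-|S'|}$. This conditional expectation is nonnegative and has mean $1$, so its squared $L^2$ norm is at most $\lambda^{-|S'|}$.

Write $h=\sum_{S'}h_{S'}$, where $h_{S'}$ collects the characters that are nontrivial exactly on $S'$. Then $h_\emptyset=1$ and $\|h_{S'}\|_2^2\le\lambda^{-|S'|}$. The transition operator $P$ of the walk multiplies the norm of $h_{S'}$ by at most $\lambda^{|S'|}$. By orthogonality,

$$\|Ph-1\|_2^2\ \le\ \sum_{S'\ne\emptyset}\lambda^{|S'|}\ \le\ 2^d\lambda\ \le\ 2^{-d-3}.$$

So the support $G$ of $Ph$ has density at least $1-2^{-d-3}$, and each of its points has a neighbour in $B_\alpha$. Among the jobs of $B$ with $x_S=\alpha$, the first one on the machine therefore has kernel $S$. This contradicts the definition of $B$. ∎

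**Lemma 6** *If the system is $L$-unsolvable, then $R(\sigma)\ge2^{-d-4}q^{kd}$.*

*Proof* By Lemma 5, each $b\in T\cup V$ has a set $S_b$ that is a kernel of $(b,x)$ for all $x$ in some set $P_b$ of density at least $2^{-d-1}$. Some equation $(t,v,i)$ has $(S_t+i)\cap S_v=\emptyset$. After renaming the coordinates of block $t$, we may assume that $i=0$.

The projection of $P_t$ to $X^{S_t}$ has density at least $2^{-d-1}$. The points $\beta\in X^{S_t}$ over which the fibre of $P_v$ has density at least $2^{-d-2}$ form a set of density at least $2^{-d-2}$. By Observation 3, there are $x\in P_t$ and such a $\beta$ with $\beta\sim x_{S_t}$.

Let $G$ be the set given by Definition 3 for the job $(t,x)$. This job reaches every $(v,y)$ with $y_{S_t}=\beta$ and $y_{\bar S_t}\in G$. Those with $y\in P_v$ form a set of density at least $2^{-d-3}$ in $X^{\bar S_t}$. Since $S_v\subseteq\bar S_t$, their projection $A$ to $X^{S_v}$ has density at least $2^{-d-3}$. So has the neighbourhood of $A$.

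Take $\beta'$ in this neighbourhood. Job $(t,x)$ reaches some $(v,y)$ with $y\in P_v$ and $y_{S_v}\sim\beta'$. As $S_v$ is a kernel of $(v,y)$, that job reaches at least half of the jobs $(v',y')$ with $y'_{S_v}=\beta'$. Summing over $\beta'$ gives the claim. ∎

*Proof of Theorem 2* Put $K=(\Gamma+1)n^2\cdot3Nq^{kd-(k-4)(k-1)}$. If the system is nearly solvable, Lemma 4 and Observation 1 give a schedule of cost at most $K$. If it is $L$-unsolvable, Lemma 6 and Observation 1 show that every schedule on at most $m^{1/\epsilon}\le m^k$ machines satisfies

$$\frac{F(\sigma)}K\ \ge\ \frac{q^{(k-4)(k-1)}}{3\cdot2^{d+4}(\Gamma+1)N}\ >\ q^{k^2-5k+3}\ \ge\ m^{1-5/k}\ \ge\ m^{1-\epsilon}.$$

The result follows from Theorem 5. ∎

The instance has $n\le q^{kd+1}$ jobs, so taking $\epsilon=1/2$ gives the following.

**Corollary 1** *There is $\delta>0$ such that, for every fixed $\Gamma\ge1$, it is NP-hard to approximate $P|prec|U_p^\Gamma|\sum C_j$ within $n^\delta$.*

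### 4.2 Hardness of shift systems

We reduce from Label Cover, arranged in layers as in [8]. Equivariant topology was used for related promise problems in [14]. The scheme below combines circle-valued tables, junta approximation and a Ramsey argument on the layers. As we recall it, this is also the scheme of the recent hardness proof for three-colourable graphs [18], and we claim no novelty for it. No statement of [18] is used. We rely on three published results.

**Label Cover** [2,19]. An instance is a bipartite graph with edge set $E$, a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and maps $\pi_e:\Sigma\to\Sigma'$. A labelling satisfies edge $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For every $\eta>0$ there are alphabets of constant size for which it is NP-hard to distinguish satisfiable instances from those where no labelling satisfies more than a fraction $\eta$ of the edges.

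**Austin's theorem** [3]. For all $C,\gamma>0$ there is $D_0$ with the following property. Let $g$ be a real function on a cube $[0,1]^s$, of any dimension, that is $C$-Lipschitz for the supremum norm. Then some function $g'$ of at most $D_0$ coordinates satisfies $\Pr[\,|g-g'|>\gamma\,]\le\gamma$ under the uniform measure.

**Dold's theorem** [9], [17, Section 6.2]. There is no continuous $\mathbb Z_d$-equivariant map from the $M$-fold join of $\mathbb Z_d$ to a sphere of dimension at most $M-2$ on which $\mathbb Z_d$ acts freely and orthogonally.

We also need a lemma in the spirit of the canonical Ramsey theorem [11].

**Lemma 7** *For all $M,D$ there is $r$ with the following property. Let a set $A(J)$ with at most $D$ elements be given for each nonempty $J\subseteq\{0,\dots,r\}$ with $|J|\le M$. Suppose that*

$$A(J)\cap A(J')=\emptyset\quad\text{whenever }\max J<\min J'. \tag{1}$$

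*Then there are a set $I\subseteq\{0,\dots,r\}$ with $|I|=M$ and a map $o$ with values in $I$ such that $o(c)\in J$ whenever $J\subseteq I$ and $c\in A(J)$.*

*Proof* Pad each $A(J)$ with new elements of its own, and enumerate it as $a_1(J),\dots,a_D(J)$. The *type* of a pair $(J,J')$ records the positions of $J$ and $J'$ in the ordered set $J\cup J'$. Apply Ramsey's theorem to the subsets of each size up to $2M$. For $r$ large, we obtain $H=\{h_1<\dots<h_{2M}\}$ such that, for $J,J'\subseteq H$, the truth of $a_s(J)=a_{s'}(J')$ depends only on $s$, $s'$ and the type of $(J,J')$.

Let $I=\{h_1,h_3,\dots,h_{2M-1}\}$. Suppose that $o(c)$ cannot be defined for some $c=a_s(J)$ with $J\subseteq I$. Then each element $h_{2l-1}$ of $J$ is missing from some $J'\subseteq I$ with $c\in A(J')$. Obtain $J^+$ from $J$ by replacing $h_{2l-1}$ with $h_{2l}$. The pairs $(J,J')$ and $(J^+,J')$ have the same type, so $a_s(J^+)=c=a_s(J)$.

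By the choice of $H$, the function $a_s$ then agrees on any two $|J|$-subsets of $H$ that differ only in their element of that rank. This holds for every rank. Such changes, made from the highest rank down, turn the $|J|$ smallest elements of $H$ into the $|J|$ largest. This contradicts (1). ∎

**Constants** We choose, in this order,

$$M=d2^d,\qquad \nu=d^2(2M+8),\qquad \gamma=\frac1{2M((\nu+1)d)^M}.$$

Let $D_0$ be given by Austin's theorem for $C=2M$ and $\gamma$, and put $D=\nu^MMD_0$. Let $r$ be given by Lemma 7. Finally, take a Label Cover instance with $\eta<4^{-r-1}D^{-2}$. All these constants depend only on $d$.

**The shift system** For $0\le j\le r$, a *question of layer $j$* is a sequence of $j$ right vertices followed by $r-j$ left vertices. Its set of *answers* is $\Sigma_j=(\Sigma')^j\times\Sigma^{r-j}$.

A *chain* is a sequence $(e_1,\dots,e_r)\in E^r$. It defines questions $u_0,\dots,u_r$, where $u_j$ lists the right ends of $e_1,\dots,e_j$ and the left ends of the other edges. For $i\le j$ it also defines a map $\pi_{ij}:\Sigma_i\to\Sigma_j$, which applies $\pi_{e_h}$ in each position $h$ with $i<h\le j$.

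Let $\mathbb T=\mathbb R/\mathbb Z$, and give its powers the supremum distance $\|\cdot\|$. A *point* is a pair $z=(u,x)$, where $u$ is a question of some layer $j$ and $x\in\mathbb T^{\Sigma_j}$ has all its entries in the grid $\frac1\nu\mathbb Z/\mathbb Z$. We write $z+i/d$ for the point obtained by adding $i/d$ to all entries. Points are joined by two kinds of links:

- $(u,x)$ and $(u,x')$ are joined by a link of length $\|x-x'\|$;
- for each chain and $i\le j$, the points $(u_j,x)$ and $(u_i,x\circ\pi_{ij})$ are joined by a link of length $0$.

Let $\rho$ be the shortest-path distance. The sets $T$ and $V$ are two copies of the set of points, and $(t,v,i)$ is an equation whenever $\rho(v,\,t+i/d)\le1/d$. The system can be built in polynomial time.

**Lemma 8** *If the Label Cover instance is satisfiable, the system is nearly solvable.*

*Proof* A satisfying labelling gives an answer to every question. Let $\omega(u,x)\in\mathbb T$ be the entry of $x$ at the answer to $u$. The map $\omega$ is $1$-Lipschitz along links, and hence for $\rho$. Moreover $\omega(z+i/d)=\omega(z)+i/d$. So $\ell(z)=\lfloor d\,\omega(z)\rfloor\bmod d$ has the required property. ∎

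From now on, assume that no labelling satisfies more than a fraction $\eta$ of the edges. Suppose, for a contradiction, that sets $S_b$ with $|S_b|\le L$ satisfy $(S_t+i)\cap S_v\ne\emptyset$ for every equation.

Let $\mathcal W$ be the space of real arrays $(w_{S,i})$, indexed by $S\subseteq\mathbb Z_d$ and $i\in\mathbb Z_d$, such that $\sum_iw_{S,i}=0$ for each $S$. We give it the supremum norm. The group $\mathbb Z_d$ acts on it through the shift $(Qw)_{S,i}=w_{S,i+1}$. As $d$ is prime, the action is free outside $0$. The unit sphere of $\mathcal W$ has dimension $(d-1)2^d-1\le M-2$.

**Lemma 9** *For each question $u$ of layer $j$ there is a map $\Psi_u:\mathbb T^{\Sigma_j}\to\mathcal W$ such that:*

1. *$\Psi_u$ is $2$-Lipschitz, and $\Psi_u(y+1/d)=Q\Psi_u(y)$;*
2. *$\|\Psi_{u_i}(y\circ\pi_{ij})-\Psi_{u_j}(y)\|\le2/\nu$ along every chain;*
3. *$\|\Psi_u(y)\|\ge1/d^2-1/\nu$ for all $y$.*

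*Proof* For $S\subseteq\mathbb Z_d$, let $\Delta_S(z)$ be the minimum of $1$ and the $\rho$-distance from $z$ to $\{v\in V:S_v=S\}$. Extend it off the grid by

$$\Delta_S(u,y)=\min_x\big(\Delta_S(u,x)+\|x-y\|\big),$$

where $x$ ranges over the grid. The extension is $1$-Lipschitz. Define

$$\Psi_u(y)_{S,i}=\Delta_S\big(u,y+\tfrac{i+1}d\big)-\Delta_S\big(u,y+\tfrac id\big).$$

Property 1 is immediate. For $y$ on the grid, the two terms of property 2 are equal because of the links of length $0$. Every $y$ is within $1/(2\nu)$ of the grid, which gives property 2.

For property 3, it suffices to show that $\|\Psi_u(x)\|>1/d^2$ at every point $z=(u,x)$. Let $S$ and $S'$ be the sets assigned to the copies of $z$ in $V$ and $T$, respectively. Then $\Delta_S(z)=0$. If $\|\Psi_u(x)\|\le1/d^2$, then $\Delta_S(z+i/d)\le1/d$ for all $i$. So for every $i$ there is an equation $(z,v,i)$ with $S_v=S$, and hence $(S'+i)\cap S\neq\emptyset$. Thus $S-S'=\mathbb Z_d$, which is impossible because $d>L^2$. ∎

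Fix a chain, a nonempty set $J$ of at most $M$ layers, and a vector $\tau\in\{1/\nu,2/\nu,\dots,1\}^J$. Let $i=\min J$. For tables $\theta_j\in[0,1]^{\Sigma_j}$ with $j\in J$, define

$$\Phi_\tau(\theta)=\Psi_{u_i}\Big(\sum_{j\in J}\tau_j\,\theta_j\circ\pi_{ij}\ \bmod 1\Big).$$

This map is $2M$-Lipschitz and has $M$ real components. Apply Austin's theorem to each component. Since $\gamma\le1/\nu$, we obtain a map $\Phi'_\tau$ that depends on at most $MD_0$ entries $\theta_j(\alpha)$ and satisfies

$$\Pr_\theta\big[\,\|\Phi_\tau(\theta)-\Phi'_\tau(\theta)\|>1/\nu\,\big]\le M\gamma. \tag{2}$$

We select $\Phi'_\tau$ and its entries by a fixed rule that depends only on the map $\Phi_\tau$. A pair $(j,\alpha)$ is *listed* for $J$ if $\theta_j(\alpha)$ is selected for some $\tau$. At most $D$ pairs are listed. Put

$$A(J)=\{\pi_{jr}(\alpha):(j,\alpha)\text{ is listed for }J\}\subseteq\Sigma_r.$$

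**Lemma 10** *Some chain satisfies (1).*

*Proof* Draw the chain uniformly. Let $\max J<\min J'=h$, and condition on all edges other than $e_h$. The maps $\Phi_\tau$ for $J$ then depend only on the left end of $e_h$. Those for $J'$ depend only on its right end. By reading position $h$ of the listed answers, we obtain at most $D$ labels for each left vertex and at most $D$ labels for each right vertex.

If $A(J)$ meets $A(J')$, then $\pi_{e_h}$ sends one of the labels of the left end of $e_h$ to one of the labels of its right end. Choosing a random label from each vertex's list shows that this event has probability at most $D^2\eta$. There are at most $4^{r+1}$ pairs $(J,J')$, and $4^{r+1}D^2\eta<1$. ∎

Fix such a chain. Take $I$ and $o$ from Lemma 7, and extend $o$ arbitrarily to a map $\Sigma_r\to I$. Let $\mathcal G$ be the set of $\tau\in\{0,1/\nu,\dots,1\}^I$ with $\max_j\tau_j=1$. We identify each $\tau$ with its restriction to its support. For tables $\theta=(\theta_j)_{j\in I}$, for $\tau\in\mathcal G$ and for $\varphi\in\mathbb Z_d^I$, put

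$$g(\tau,\varphi)=\Psi_{u_0}\Big(\sum_{j\in I}\tau_j\,\theta_j\circ\pi_{0j}+\frac1d\,\varphi\circ o\circ\pi_{0r}\ \bmod1\Big).$$

**Lemma 11** *The tables $\theta$ can be chosen so that $\|g(\tau,\varphi)-g(\tau,\varphi')\|\le6/\nu$ whenever $\varphi$ and $\varphi'$ agree on the support of $\tau$.*

*Proof* Draw $\theta$ uniformly. Let $\tau\in\mathcal G$ have support $J$, and fix a layer $l$ with $\tau_l=1$. Obtain $\theta^{\tau,\varphi}$ from $\theta$ by replacing $\theta_l$ with the fractional part of $\theta_l+\frac1d\,\varphi\circ o\circ\pi_{lr}$. These tables are again uniform. Because $\tau_l=1$, the argument of $\Psi_{u_0}$ above equals $\sum_j\tau_j\theta_j^{\tau,\varphi}\circ\pi_{0j}$ modulo $1$. Property 2 of Lemma 9 therefore gives

$$\|g(\tau,\varphi)-\Phi_\tau(\theta^{\tau,\varphi})\|\le2/\nu.$$

There are at most $((\nu+1)d)^M$ pairs $(\tau,\varphi)$. By (2) and the choice of $\gamma$, some $\theta$ satisfies

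$$\|g(\tau,\varphi)-\Phi'_\tau(\theta^{\tau,\varphi})\|\le3/\nu$$

for all of them.

Now $\Phi'_\tau(\theta^{\tau,\varphi})$ depends on $\varphi$ only through the values $\varphi(o(\pi_{lr}(\alpha)))$, where $(l,\alpha)$ is listed for $J$. For such a pair we have $\pi_{lr}(\alpha)\in A(J)$, and so $o(\pi_{lr}(\alpha))\in J$. Hence $\Phi'_\tau(\theta^{\tau,\varphi})$ depends only on $\varphi_J$, and the lemma follows. ∎

*Proof of Theorem 5* By Lemma 8, it remains to reach the contradiction announced above. Fix $\theta$ as in Lemma 11.

The $M$-fold join of $\mathbb Z_d$ is the space of pairs $(s,\varphi)$ with $s\in[0,1]^I$, $\max_js_j=1$ and $\varphi\in\mathbb Z_d^I$, in which the value $\varphi_j$ is disregarded when $s_j=0$. The group acts by adding a constant to $\varphi$.

Given $(s,\varphi)$, round each $s_j$ independently to one of its two neighbouring multiples of $1/\nu$, preserving its mean. This gives a random $\tau\in\mathcal G$ whose support is contained in that of $s$. Let $\tilde\varphi$ agree with $\varphi$ on the support of $\tau$ and be uniform elsewhere. Define

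$$\hat g(s,\varphi)=\mathbb E\,g(\tau,\tilde\varphi)\in\mathcal W.$$

This map is well defined on the join. It is continuous because the rounding probabilities are continuous in $s$. It is equivariant because $g(\tau,\varphi+1)=Qg(\tau,\varphi)$.

Two possible roundings of $s$ differ by at most $1/\nu$ in each coordinate, so their values of $g(\cdot,\varphi)$ differ by at most $2M/\nu$. Together with Lemma 11, this shows that $\hat g(s,\varphi)$ is within $(2M+6)/\nu$ of $g(\tau,\varphi)$, for any possible rounding $\tau$. Property 3 of Lemma 9 now gives

$$\|\hat g(s,\varphi)\|\ \ge\ \frac1{d^2}-\frac{2M+7}\nu\ >\ 0.$$

Normalizing $\hat g$ yields a continuous equivariant map from the join to the unit sphere of $\mathcal W$. This contradicts Dold's theorem, so the system is $L$-unsolvable. ∎
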